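\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ME}{\text{\tiny\it ME}}
\newcommand{\MISE}{\mathrm{MISE}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A sharp bound for Shapley values of bounded models and the size of the background dataset for group explainers}
\author{Claude}
\date{Autonomous unpublished manuscript}

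\begin{document}
\maketitle
\vspace{-0.5in}

\begin{abstract}
\noindent Marginal explanations of a Machine Learning (ML) model are computed from a background dataset. We ask how large this dataset must be when the model outputs a probability and the whole vector of attributions has to be accurate. The answer rests on a new inequality: the squares of the Shapley values of any game with values in $[0,1]$ add up to less than $\pi/2$. The constant is optimal, and the maximum over games with $n$ players is $\pi/2-\Theta(n^{-1/2})$. The best earlier bound was $\pi^2/4$. For the proof we show that the Shapley value is dual to the expected range of the partial sums of randomly ordered numbers, and we find both sharp constants in the Khintchine-type inequality for that range. It follows that with $K$ background points the worst-case mean integrated squared error is exactly $\pi/(2K)$ for the Shapley value, and exactly $m\pi/(2K)$ for the Owen and two-step Shapley values with $m$ groups. No rule for selecting and weighting $K$ data points lowers these worst-case errors.
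\end{abstract}

\vspace{5pt}
{\small {\bf keywords}: ML interpretability, Shapley value, coalitional values, background dataset, sharp constants}

\section{Introduction}

A standard way to explain the output of a model $f:\R^n\to\R$ at an observation $x^*$ is to treat the predictors $X=(X_1,\dots,X_n)$ as players and to apply the Shapley value \cite{Shapley} to the marginal game
\[
v^{\ME}(S)=\E[f(x^*_S,X_{-S})],\qquad S\subseteq N=\{1,\dots,n\};
\]
see \cite{LundbergLee}. When the predictors have been sorted into groups, the Owen value \cite{Owen} or the two-step Shapley value \cite{Kamijo} may be used instead \cite{grouppaper}. The law of $X$ is unknown, so the expectation is replaced by an average over $K$ background points. The resulting error remains even if the sum over coalitions is carried out exactly, as it can be for tree ensembles.

Kotsiopoulos, Miroshnikov, Filom and Ravi Kannan \cite{source} study Monte Carlo approximations of all these explainers and prove that each attribution has mean squared error $O(K^{-1})$. Their experiments also vary the number of predictors. In that context they anticipate that the attributions of a bounded model become smaller as predictors are added, and they ascribe this to the efficiency property \cite[\S5.2]{source}.

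Efficiency does have this effect for monotone games, whose attributions are nonnegative and add up to at most $1$. Marginal games need not be monotone, and large attributions of opposite signs can cancel. So how long can the attribution vector of a $[0,1]$-valued model be, and how does the answer depend on the grouping? The question determines the size of the background dataset, because each background point contributes one such vector to the average.

For the Shapley value $\varphi$, Karakulev and Singh \cite{KarakulevSingh} recently showed by the Cauchy--Schwarz inequality that $\sum_i\varphi_i^2\le\pi^2/4$ for any number of players. A game controlled by a single player gives $\sum_i\varphi_i^2=1$. We show that the optimal constant is neither of these. Our results are the following.
\begin{itemize}
\item[$(i)$] Every game with values in $[0,1]$ satisfies
\[
\sum_{i\in N}\varphi_i^2<\frac{\pi}{2},
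\]
and the maximum for $n$ players is $\pi/2-\Theta(n^{-1/2})$. Conversely, every zero-sum vector of squared length at most $1/2$ is the Shapley value of such a game, and $1/2$ is optimal; see Theorem \ref{thm:shapley}.

\item[$(ii)$] These statements are dual to inequalities for the expected range $R(a)$ of the partial sums of numbers $a_1,\dots,a_n$ taken in random order. If $\sum a_i=0$ and $\sum a_i^2=1$, then $1/\sqrt2\le R(a)<\sqrt{\pi/2}$, and the gap in the upper bound is comparable to $\sum|a_i|^3$. Among integer vectors of a given norm, those with entries $\pm1$ are exact maximizers; see Theorems \ref{thm:lattice} and \ref{thm:range}.

\item[$(iii)$] The Owen and two-step Shapley values are also efficient, but their attributions need not shrink. Their maximal squared lengths coincide, and grow linearly with the number of groups that have at least two members; see Theorem \ref{thm:coal}.

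\item[$(iv)$] With $K$ independent background points and $m$ groups, the worst-case mean integrated squared error is $m\pi/(2K)$, and $m=1$ gives the Shapley value. Selecting and weighting the points with full knowledge of the model and the population does not improve this. At a fixed observation, the minimax risk over all estimators is $m\pi/(2(1+\sqrt K)^2)$; see Theorems \ref{thm:upper}, \ref{thm:lower} and Corollary \ref{cor:exact}.
\end{itemize}

\noindent{\bf Structure of the paper}. Section \ref{sec:prelim} fixes notation and reviews earlier work. Section \ref{sec:bounds} proves the inequalities for the expected range and for game values. Section \ref{sec:background} applies them to background datasets, and Section \ref{sec:examples} gives three examples. One Fourier estimate, needed only for strictness and for the order of the gap, is placed in the Appendix.

\section{Preliminaries}\label{sec:prelim}

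\subsection{Notation and hypotheses}

A model is a Borel function $f:\R^n\to[0,1]$. We make no assumption on the law $P_X$ of the predictors. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_3$ for the $\ell^3$ norm, and $y^+=\max(y,0)$. For $a\in\R^n$ and $S\subseteq N$ we put $a(S)=\sum_{i\in S}a_i$. Let $H_n=\{a\in\R^n:a(N)=0\}$, and let $\Pi$ be the orthogonal projection onto this hyperplane, in whatever dimension the context requires.

For $p\in(0,1)$, the random coalition $\cS_p$ contains each player independently with probability $p$. Throughout, $u$ stands for $p(1-p)$, so that $\int_0^1u^{-1/2}\,dp=\pi$. If $a\in H_n$, then $a(\cS_p)$ has mean zero and variance $u\|a\|^2$. We will use the classical formula
\begin{equation}\label{eq:fourier}
\E Y^+=\frac12\E|Y|=\frac1\pi\int_0^\infty\frac{1-\re\E e^{\mathrm{i}tY}}{t^2}\,dt,
\end{equation}
valid for every integrable random variable $Y$ with mean zero.

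\subsection{Game values and group explainers}

Let $\cG_n$ be the set of all functions $v:2^N\to[0,1]$. As in \cite{source}, we do not require $v(\varnothing)=0$. The Shapley value is
\begin{equation}\label{eq:shapley}
\varphi_i[N,v]=\sum_{S\subseteq N\setminus\{i\}}\frac{s!(n-s-1)!}{n!}\big(v(S\cup\{i\})-v(S)\big),\qquad s=|S|.
\end{equation}
The weight of $S$ is the probability that $S$ is the set of predecessors of $i$ in a uniformly random ordering of $N$. Efficiency means that $\sum_i\varphi_i[N,v]=v(N)-v(\varnothing)$.

Let $\cP=\{S_1,\dots,S_m\}$ be a partition of $N$, with $s_j=|S_j|$ and $M=\{1,\dots,m\}$. For $A\subseteq M$ put $Q_A=\bigcup_{j\in A}S_j$. The quotient game is $v^{\cP}(A)=v(Q_A)$. For $i\in S_j$, the Owen value and the two-step Shapley value are
\begin{align}
Ow_i[N,v,\cP]&=\varphi_i[S_j,\bar v_j],\qquad \bar v_j(T)=\sum_{A\subseteq M\setminus\{j\}}\frac{|A|!(m-|A|-1)!}{m!}\,v(Q_A\cup T),\quad T\subseteq S_j,\label{eq:owen}\\
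TSh_i[N,v,\cP]&=\varphi_i[S_j,v]+\frac1{s_j}\big(\varphi_j[M,v^{\cP}]-v(S_j)+v(\varnothing)\big).\label{eq:tsh}
\end{align}
Formula \eqref{eq:tsh} is the value of \cite{Kamijo} applied to $v-v(\varnothing)$. Both values reduce to $\varphi[N,v]$ when $\cP=\{N\}$.

\subsection{Relevant works}

The closest result to ours is inequality (13) of \cite{KarakulevSingh}, which states that $\|\varphi[N,v]\|\le\pi\max_S|v(S)-c|$ for every constant $c$. It is derived from Owen's integral formula \cite{OwenMLE} and is used there to bound the sampling error of global importance scores. Thus the existence of a bound free of $n$ is known. Theorem \ref{thm:shapley} replaces $\pi$ by the optimal constant $\sqrt{2\pi}$. The norm of the Shapley map with respect to the Euclidean norm on games is studied in \cite{Yan}.

Error bounds of order $K^{-1}$ for the empirical marginal game appear in \cite[Lemma 2.3]{source} and in \cite{Filom}.\footnote{The integrated bound in \cite[Lemma 2.3]{source} is printed without the factor $2^n$ that comes from the normalization of the measure $\tilde P_X$ used there. The model $f(x)=x_1$ shows that this factor cannot simply be dropped. Once it is restored, there is no conflict with our lower bounds.} Yuan et al. \cite{Yuan} examine the effect of the background size experimentally and leave its formal determination open. Baniecki et al. \cite{Baniecki} choose the background points by kernel thinning and report gains on benchmark data. Theorem \ref{thm:lower} shows that boundedness of the model alone cannot guarantee such gains. The number of coalitions to be sampled is a separate question, which we do not address; see \cite{Adalina} and its references.

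The range of centered partial sums was introduced by Hurst \cite{Hurst}, who found the asymptotic mean $\sqrt{\pi n/2}$ for coin tossing. Feller \cite{Feller} obtained the same asymptotics from the Brownian bridge, and Anis and Lloyd \cite{AnisLloyd} computed the expected rescaled range of normal samples. Large-$n$ expansions for random walk bridges are given in \cite{DeBruyne}. For an arbitrary list of numbers, Garsia's inequality bounds the maximal partial sum by a multiple of $\|a\|$ in mean square; see \cite{PozdnyakovSteele} for the known constants. We are not aware of an earlier determination of the sharp constants for the expected range. Our upper bound uses path rearrangements of the kind familiar from fluctuation theory \cite{Spitzer}. Our lower bound adapts Haagerup's proof of the sharp Khintchine inequality \cite{Haagerup}.

\section{Sharp bounds for game values}\label{sec:bounds}

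We first translate the problem into one about random orderings. We then solve that problem and return to Shapley values and coalitional values.

\subsection{Shapley values and random orderings}

\begin{definition}
Let $a\in H_n$, let $\sigma$ be a uniformly random ordering of $N$, and put $W_\ell=a_{\sigma(1)}+\dots+a_{\sigma(\ell)}$, so that $W_0=W_n=0$. The expected range of $a$ is
\[
R(a)=\E\Big[\max_{0\le\ell\le n}W_\ell-\min_{0\le\ell\le n}W_\ell\Big].
\]
\end{definition}

Reversing the ordering shows that $R(a)=2\E\max_\ell W_\ell$. We will use Kac's formula \cite{Kac,Spitzer}, which states that for any real numbers in uniformly random order,
\begin{equation}\label{eq:kac}
\E\max_{0\le\ell\le n}W_\ell=\sum_{\ell=1}^n\frac{\E W_\ell^+}{\ell}.
\end{equation}

\begin{lemma}\label{lem:dual}
Let $a\in H_n$, and let $v_a(S)=1$ if $a(S)>0$ and $v_a(S)=0$ otherwise. Then
\begin{equation}\label{eq:dual}
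\max_{v\in\cG_n}\langle a,\varphi[N,v]\rangle=\langle a,\varphi[N,v_a]\rangle=\int_0^1\frac{\E[a(\cS_p)^+]}{u}\,dp=R(a).
\end{equation}
Moreover, $\Pi\varphi[N,v]$ does not depend on $v(\varnothing)$ or $v(N)$.
\end{lemma}

\begin{proof}
We collect the coefficient of $v(S)$ in $\langle a,\varphi[N,v]\rangle$. For $S=\varnothing$ and $S=N$ it is $\mp a(N)/n=0$, which proves the last claim. For $0<s<n$, since $a(N\setminus S)=-a(S)$, it equals $b_s\,a(S)$, where
\[
b_s=\frac{(s-1)!(n-s)!+s!(n-s-1)!}{n!}=\binom ns^{-1}\Big(\frac1s+\frac1{n-s}\Big)=\int_0^1p^{s-1}(1-p)^{n-s-1}\,dp .
\]
Hence the maximum is attained at $v_a$ and equals $\sum_{0<|S|<n}b_s\,a(S)^+$. The last expression for $b_s$ turns this sum into the integral in \eqref{eq:dual}. The middle one turns it into $\sum_{\ell=1}^{n-1}(\frac1\ell+\frac1{n-\ell})\E W_\ell^+$. Now $W_{n-\ell}$ has the law of $-W_\ell$, and $\E W_\ell=0$, so $\E W_{n-\ell}^+=\E W_\ell^+$. By \eqref{eq:kac} the sum is $2\E\max_\ell W_\ell=R(a)$.
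\end{proof}

Write $(a,a')$ for the concatenation of two zero-sum vectors. The integral in \eqref{eq:dual} gives
\begin{equation}\label{eq:subadd}
R(a,a')\le R(a)+R(a').
\end{equation}
Let $e_k\in H_{2k}$ have $k$ entries $1$ and $k$ entries $-1$. For this vector the reflection principle gives $\PP(\max_\ell W_\ell\ge j)=\binom{2k}{k+j}/\binom{2k}k$. Summing over $j\ge1$, we recover the classical formula
\begin{equation}\label{eq:rk}
r_k:=R(e_k)=4^k\binom{2k}{k}^{-1}-1,\qquad\text{so that}\qquad \frac{r_{k+1}+1}{r_k+1}=\frac{2k+2}{2k+1},\qquad r_k\sim\sqrt{\pi k}.
\end{equation}

\subsection{Upper bound for the expected range}

If $a(\cS_p)$ were Gaussian, the integral in \eqref{eq:dual} would equal $\sqrt{\pi/2}\,\|a\|$. The integrand, however, can exceed its Gaussian counterpart. For instance, if one entry equals $1$ and the others are all tiny and negative, then $\E[a(\cS_{1/2})^+]$ is close to $1/4$, against a Gaussian value close to $1/\sqrt{8\pi}$. The comparison therefore cannot be made for each $p$ separately.

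Instead, we append pairs $(1,-1)$ to an integer vector one at a time. We show that each pair multiplies $R+1$ by at least as much as it would for a vector of signs with the same norm. The gain from one pair is a probability of returning to zero, and the next lemma shows that this probability dominates all the terms that make up $R(a)$.

\begin{definition}
For $a\in H_n$, $i\in N$ and $x\in\R$, let $G_i(x)$ be the probability that the entries preceding $i$ in a uniformly random ordering add up to $x$. Let
\begin{equation}\label{eq:G}
G=\int_0^1\PP\big(a(\cS_p)=0\big)\,dp=\sum_{S:\,a(S)=0}\frac{s!(n-s)!}{(n+1)!}=\frac1{n+1}\sum_{\ell=0}^n\PP(W_\ell=0).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:green}
For every $a\in H_n$, $i\in N$ and $x\in\R$,
\[
G_i(x)\le G_i(0)\le G,\qquad\text{and}\qquad\sum_{i\in N}\big(G-G_i(0)\big)=1-G .
\]
\end{lemma}

\begin{proof}
We write orderings as words in the letters of $N$. Greek letters denote subwords, possibly empty, and $a(\alpha)$ is the sum of the entries indexed by $\alpha$. Let $\Sigma(x)$ be the set of orderings in which the entries preceding $i$ add up to $x$. Then $|\Sigma(x)|=n!\,G_i(x)$.

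Write a word in $\Sigma(x)$ as $\beta\alpha\,i\,\gamma$, where $\beta$ is its shortest prefix with $a(\beta)=x$. Then $a(\alpha)=0$, so $\alpha\,i\,\beta\gamma\in\Sigma(0)$. This map is injective, because $\beta$ can be recovered as the shortest block that starts right after $i$ and has sum $x$. Hence $G_i(x)\le G_i(0)$.

Next, complementation preserves both the condition $a(S)=0$ and the weight of $S$ in \eqref{eq:G}. Writing $d(\sigma)$ for the number of letters before $i$ in $\sigma$, we get
\begin{equation}\label{eq:Gd}
G=2\sum_{S\not\ni i,\ a(S)=0}\frac{s!(n-s)!}{(n+1)!}=\frac1{n!}\sum_{\sigma\in\Sigma(0)}\frac{2(n-d(\sigma))}{n+1}.
\end{equation}
Write $\sigma\in\Sigma(0)$ as $\alpha\,i\,\beta\gamma$, where $\beta$ is the shortest block that starts right after $i$ and has sum $-a_i$. Such a block exists, since all the letters after $i$ together have this sum. Then $a(\alpha)=a(\gamma)=0$, and $\sigma\mapsto\sigma'=\gamma\,i\,\beta\alpha$ is an involution of $\Sigma(0)$. We have $d(\sigma)+d(\sigma')=|\alpha|+|\gamma|\le n-1$, so the average of $d$ over $\Sigma(0)$ is at most $(n-1)/2$. By \eqref{eq:Gd}, $G\ge|\Sigma(0)|/n!=G_i(0)$.

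Finally, summing over positions instead of letters gives $\sum_iG_i(0)=\sum_{\ell=0}^{n-1}\PP(W_\ell=0)=(n+1)G-1$. This is the stated identity.
\end{proof}

Note that $\|a\|^2$ is even for an integer vector $a\in H_n$, because $a_i^2\equiv a_i\pmod2$.

\begin{theorem}\label{thm:lattice}
Let $a\in H_n$ have integer entries, with $\|a\|^2=2k>0$.
\begin{itemize}
\item[$(i)$] The sequence $q\mapsto\big(R(a,e_q)+1\big)/(r_{k+q}+1)$, $q=0,1,2,\dots$, is nondecreasing.
\item[$(ii)$] We have $R(a)\le r_k$, with equality for $a=e_k$.
\end{itemize}
Consequently, $R(a)\le\sqrt{\pi/2}\,\|a\|$ for every real vector $a\in H_n$.
\end{theorem}

\begin{proof}
Zero entries do not affect the range, so we may assume that $|a_i|\ge1$ for all $i$. By \eqref{eq:shapley},
\[
\varphi_i[N,v_a]=\sum_{x=1-a_i}^{0}G_i(x)\quad\text{if }a_i>0,\qquad\qquad \varphi_i[N,v_a]=-\sum_{x=1}^{|a_i|}G_i(x)\quad\text{if }a_i<0 .
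\]
Each sum has $|a_i|$ terms. Lemmas \ref{lem:dual} and \ref{lem:green}, together with $a_i^2\ge1$, yield
\[
R(a)=\sum_ia_i\,\varphi_i[N,v_a]\le\sum_ia_i^2G_i(0)=2kG-\sum_ia_i^2\big(G-G_i(0)\big)\le2kG-(1-G).
\]
In other words,
\begin{equation}\label{eq:Glower}
G\ge\frac{R(a)+1}{2k+1}.
\end{equation}

Appending $e_1=(1,-1)$ adds to $a(\cS_p)$ an independent variable that equals $1$ and $-1$ with probability $u$ each, and $0$ otherwise. For an integer $y$, the expression $(y+1)^++(y-1)^+-2y^+$ equals $1$ if $y=0$ and vanishes otherwise. Thus the integrand in \eqref{eq:dual} increases by $\PP(a(\cS_p)=0)$, and \eqref{eq:Glower} gives
\[
R(a,e_1)+1=R(a)+1+G\ge\frac{2k+2}{2k+1}\big(R(a)+1\big).
\]
In view of \eqref{eq:rk}, this is the first step of $(i)$. The other steps follow by applying it to $(a,e_q)$.

By $(i)$, \eqref{eq:subadd} and $r_{k+q}\ge r_q$,
\[
\frac{R(a)+1}{r_k+1}\le\frac{R(a,e_q)+1}{r_{k+q}+1}\le\frac{R(a)+r_q+1}{r_q+1}\longrightarrow1\qquad(q\to\infty),
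\]
which proves $(ii)$.

If $a\ne0$ is rational, apply $(ii)$ to $La$, where $L\to\infty$ through multiples of a common denominator. Since $R(La)=LR(a)$ and $r_k\sim\sqrt{\pi k}$, we obtain $R(a)\le\sqrt{\pi/2}\,\|a\|$. Rational vectors are dense in $H_n$ and $R$ is continuous, so the bound holds on all of $H_n$.
\end{proof}

\begin{remark}\rm
The constant $\sqrt{\pi/2}$ is the expected range of the Brownian bridge, whose maximum exceeds $t$ with probability $e^{-2t^2}$. The corresponding comparison of tails is false. For $a=e_1/\sqrt2$, the maximum reaches $t=1/\sqrt2$ with probability $1/2>e^{-1}$.
\end{remark}

\subsection{Two-sided bounds for the expected range}

For the lower bounds we need an extension of $r_k$ to real indices.

\begin{lemma}\label{lem:rho}
For $s>0$,
\[
\rho(s):=\frac1\pi\int_0^1\!\int_0^\infty\frac{1-\big(1-4u\sin^2(t/2)\big)^s}{u\,t^2}\,dt\,dp=\frac{\sqrt\pi\,\Gamma(s+1)}{\Gamma(s+\frac12)}-1 .
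\]
Furthermore, $\rho(s)\ge\sqrt{\pi s}-1$ for $s>0$, and $\rho(s)\ge\sqrt s$ for $s\ge1$.
\end{lemma}

\begin{proof}
Let $j\ge1$ be an integer. Using $\sum_{l\in\mathbb Z}(t+2\pi l)^{-2}=(4\sin^2(t/2))^{-1}$, we find
\[
\frac1\pi\int_0^\infty\frac{(4\sin^2(t/2))^j}{t^2}\,dt=\frac1{2\pi}\int_0^{2\pi}(4\sin^2(t/2))^{j-1}dt=\binom{2j-2}{j-1},\qquad\int_0^1u^{j-1}dp=\frac{((j-1)!)^2}{(2j-1)!}.
\]
The product of these two numbers is $1/(2j-1)$. Since $\sum_j|\binom sj|<\infty$, we may integrate the binomial series term by term. An integration by parts then gives
\[
\rho(s)=\sum_{j\ge1}\binom sj\frac{(-1)^{j-1}}{2j-1}=\int_0^1\frac{1-(1-y^2)^s}{y^2}\,dy=-1+2s\int_0^1(1-y^2)^{s-1}dy,
\]
and the last integral is $\frac12B(\frac12,s)$. This proves the formula.

Log-convexity gives $\Gamma(s+\frac12)^2\le\Gamma(s)\Gamma(s+1)=\Gamma(s+1)^2/s$, whence $\rho(s)+1\ge\sqrt{\pi s}$. For the last claim let $\psi=\Gamma'/\Gamma$, and recall that $\psi'(x)\ge1/x$. For $s\ge1$,
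\[
\frac{d}{ds}\log(\rho(s)+1)=\psi(s+1)-\psi(s+\tfrac12)\ge\frac1{2(s+1)}\ge\frac1{2(s+\sqrt s)}=\frac d{ds}\log(\sqrt s+1).
\]
Since $\rho(1)=1$, the claim follows.
\end{proof}

\begin{theorem}\label{thm:range}
There is an absolute constant $c_0>0$ such that every $a\in H_n$ with $\|a\|=1$ satisfies
\begin{equation}\label{eq:twosided}
\max\Big(\frac1{\sqrt2},\ \sqrt{\frac\pi2}-\|a\|_3^3\Big)\le R(a)\le\sqrt{\frac\pi2}-c_0\|a\|_3^3 .
\end{equation}
The constants $1/\sqrt2$ and $\sqrt{\pi/2}$ are optimal, and so is the coefficient $1$ of $\|a\|_3^3$ on the left.
\end{theorem}

\begin{proof}
We may assume that no entry vanishes. Let $\chi_p$ be the characteristic function of $a(\cS_p)$. The inequality between geometric and arithmetic means, with weights $a_j^2$, gives
\[
|\chi_p(t)|=\prod_j\big(1-4u\sin^2(a_jt/2)\big)^{1/2}\le\sum_ja_j^2\big(1-4u\sin^2(a_jt/2)\big)^{1/(2a_j^2)} .
\]
Inserting this into \eqref{eq:fourier} and \eqref{eq:dual}, and rescaling $t$ in each term, we obtain
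\[
R(a)\ge\sum_j|a_j|^3\rho\Big(\frac1{2a_j^2}\Big).
\]
The bound $\rho(s)\ge\sqrt{\pi s}-1$ gives $R(a)\ge\sqrt{\pi/2}-\|a\|_3^3$. If all $a_j^2\le1/2$, the bound $\rho(s)\ge\sqrt s$ gives $R(a)\ge1/\sqrt2$. Otherwise $R(a)\ge\max_j|a_j|>1/\sqrt2$, because the range is at least the size of any step.

The upper bound is deduced from Theorem \ref{thm:lattice}$(i)$ in Appendix \ref{app:gap}.

For optimality take $a=e_k/\sqrt{2k}$, so that $\|a\|_3^3=(2k)^{-1/2}$. When $k=1$ we have $R(a)=1/\sqrt2$. As $k\to\infty$, Stirling's formula gives $r_k=\sqrt{\pi k}-1+O(k^{-1/2})$, and hence $R(a)=\sqrt{\pi/2}-\|a\|_3^3+O(k^{-1})$.
\end{proof}

\begin{remark}\rm
Let $Y_1,\dots,Y_n$ be exchangeable and almost surely not all equal. Let $\tilde Y_1,\dots,\tilde Y_n$ be the standardized sample, so that $\sum\tilde Y_i=0$ and $\sum\tilde Y_i^2=n$, and put $\mu_3=\frac1n\sum|\tilde Y_i|^3$. Hurst's rescaled range $R/S$ is the range of the partial sums of the $\tilde Y_i$. Applying \eqref{eq:twosided} to $\tilde Y/\sqrt n$ gives
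\[
c_0\,\E\mu_3\le\sqrt{\pi n/2}-\E[R/S]\le\E\mu_3 .
\]
So Hurst's asymptotic value is a strict upper bound for every sample size and every such law.
\end{remark}

\subsection{Bounds for Shapley values}

\begin{definition}
We set $C_n=\max_{v\in\cG_n}\|\varphi[N,v]\|^2$ and $\kappa_n=\max_{v\in\cG_n}\|\Pi\varphi[N,v]\|^2$.
\end{definition}

We have $\kappa_1=0$. For $n\ge2$, Lemma \ref{lem:dual} shows that
\begin{equation}\label{eq:kappa}
\sqrt{\kappa_n}=\max\{R(a):a\in H_n,\ \|a\|=1\}.
\end{equation}

\begin{theorem}\label{thm:shapley}
Let $c_0$ be as in Theorem \ref{thm:range}.
\begin{itemize}
\item[$(i)$] If $v\in\cG_n$ and $\varphi=\varphi[N,v]\ne0$, then
\[
\|\varphi\|\le\sqrt{\frac\pi2}-c_0\frac{\|\varphi\|_3^3}{\|\varphi\|^3}.
\]
In particular, $\sum_i\varphi_i[N,v]^2<\pi/2$ for every $v\in\cG_n$.
\item[$(ii)$] We have $C_n=\kappa_n+1/n$, and for $n\ge2$,
\[
\sqrt{\frac\pi2}-\frac1{\sqrt{n-1}}\le\sqrt{\kappa_n}\le\sqrt{C_n}\le\sqrt{\frac\pi2}-\frac{c_0}{\sqrt n}.
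\]
\item[$(iii)$] Every $b\in H_n$ with $\|b\|^2\le1/2$ equals $\varphi[N,v]$ for some $v\in\cG_n$. For each $n\ge2$, the number $1/2$ cannot be increased.
\end{itemize}
\end{theorem}

\begin{proof}
Add $L$ null players, that is, consider the game $S\mapsto v(S\cap N)$ on $n+L$ players. Its Shapley value is $(\varphi,0)$. By efficiency, $b_L=\Pi(\varphi,0)$ differs from $(\varphi,0)$ by at most $(n+L)^{-1/2}$ in the Euclidean norm, and hence also in $\ell^3$. For large $L$, Lemma \ref{lem:dual} and Theorem \ref{thm:range} give
\[
\|b_L\|=\Big\langle\frac{b_L}{\|b_L\|},(\varphi,0)\Big\rangle\le R\Big(\frac{b_L}{\|b_L\|}\Big)\le\sqrt{\frac\pi2}-c_0\frac{\|b_L\|_3^3}{\|b_L\|^3}.
\]
Letting $L\to\infty$ proves $(i)$.

By efficiency, $\|\varphi\|^2=\|\Pi\varphi\|^2+(v(N)-v(\varnothing))^2/n$. The two terms depend on disjoint sets of values of $v$ by Lemma \ref{lem:dual}, so $C_n=\kappa_n+1/n$. The upper bound in $(ii)$ follows from $(i)$ and H\"older's inequality $\|\varphi\|^3\le\sqrt n\,\|\varphi\|_3^3$. The lower bound follows from \eqref{eq:kappa} and \eqref{eq:twosided}, applied to $e_k/\sqrt{2k}$ with $k=\lfloor n/2\rfloor$, padded by a zero when $n$ is odd.

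The set $\{\varphi[N,v]:v\in\cG_n,\ v(\varnothing)=v(N)\}$ is a compact convex subset of $H_n$. Its support function on $H_n$ is $R$, by Lemma \ref{lem:dual} and because $v_a(\varnothing)=v_a(N)$. Since $R(a)\ge\|a\|/\sqrt2$, the set contains the ball of radius $1/\sqrt2$ in $H_n$. On the other hand, $\varphi_1-\varphi_2\le R(e_1)=1$ for every game in $\cG_n$. This excludes $b=(t,-t,0,\dots,0)$ whenever $t>1/2$.
\end{proof}

\begin{remark}\rm
Rescaling $(i)$ gives $\|\varphi[N,v]\|\le\sqrt{2\pi}\max_S|v(S)-c|$ for every real-valued game $v$ and every $c\in\R$. Part $(i)$ also shows that $\|\varphi\|^2$ can approach $\pi/2$ only if $\max_i|\varphi_i|$ tends to zero. For the quotient game, the theorem gives $\|\varphi[M,v^{\cP}]\|^2\le C_m<\pi/2$.
\end{remark}

\subsection{Bounds for coalitional values}

Let $m'$ be the number of groups with $s_j\ge2$, and put $\kappa(\cP)=\sum_{j\in M}\kappa_{s_j}$.

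\begin{theorem}\label{thm:coal}
For both $g=Ow$ and $g=TSh$,
\begin{equation}\label{eq:CP}
C(\cP):=\max_{v\in\cG_n}\|g[N,v,\cP]\|^2=\kappa(\cP)+\max_{w\in\cG_m}\sum_{j\in M}\frac{\varphi_j[M,w]^2}{s_j}.
\end{equation}
Consequently,
\[
\frac{m'}2\le\kappa(\cP)\le C(\cP)<\frac\pi2\min(m,m'+1).
\]
For fixed $m$, both $\kappa(\cP)$ and $C(\cP)$ tend to $m\pi/2$ as $\min_js_j\to\infty$.
\end{theorem}

\begin{proof}
Let $v_j$ be the game $\bar v_j$ of \eqref{eq:owen} if $g=Ow$, and the restriction of $v$ to $S_j$ if $g=TSh$. It takes values in $[0,1]$. In both cases the block of $g$ indexed by $S_j$ differs from $\varphi[S_j,v_j]$ by a constant vector, and its entries add up to $\varphi_j[M,v^{\cP}]$. Therefore
\begin{equation}\label{eq:block}
g_{S_j}=\Pi\varphi[S_j,v_j]+\frac{\varphi_j[M,v^{\cP}]}{s_j}\one,\qquad\|g\|^2=\sum_{j}\|\Pi\varphi[S_j,v_j]\|^2+\sum_j\frac{\varphi_j[M,v^{\cP}]^2}{s_j},
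\end{equation}
where $\one$ is the vector of ones. This proves ``$\le$'' in \eqref{eq:CP}.

Conversely, take $w\in\cG_m$ and a $[0,1]$-valued game $w_j$ on each $S_j$. Define $v(Q_A)=w(A)$, and $v(Q_A\cup T)=w_j(T)$ for $j\notin A$ and $\varnothing\ne T\subsetneq S_j$. Put $v=0$ on all remaining coalitions. No coalition is assigned twice. We have $v^{\cP}=w$, and $v_j$ agrees with $w_j$ except possibly at $\varnothing$ and $S_j$. By Lemma \ref{lem:dual}, $\Pi\varphi[S_j,v_j]=\Pi\varphi[S_j,w_j]$. Choosing $w$ and all $w_j$ to be maximizers proves \eqref{eq:CP}.

The last term in \eqref{eq:CP} is at most $\sum_j1/s_j$, which gives $C(\cP)\le\sum_jC_{s_j}<m\pi/2$. It is also at most $C_m$, which gives $C(\cP)<(m'+1)\pi/2$. Finally, $\kappa_s\ge1/2$ for $s\ge2$ by \eqref{eq:twosided} and \eqref{eq:kappa}, and $\kappa_s\to\pi/2$ by Theorem \ref{thm:shapley}.
\end{proof}

\section{Background sampling for marginal explainers}\label{sec:background}

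Fix $g\in\{Ow,TSh\}$ and a partition $\cP$. The Shapley value is the case $\cP=\{N\}$, for which $C(\cP)=C_n$. Let $\Phi(x^*,x)\in\R^n$ be the value $g$ of the game $S\mapsto f(x^*_S,x_{-S})$, and let $X^{(1)},\dots,X^{(K)}$ be independent samples from $P_X$. By linearity, the marginal explanation and its empirical version are
\[
g(x^*)=\E\,\Phi(x^*,X),\qquad\hat g(x^*)=\frac1K\sum_{k=1}^K\Phi(x^*,X^{(k)}).
\]
We use the mean integrated squared error of \cite{source}, summed over the predictors:
\[
\MISE=\int\E\|\hat g(x^*)-g(x^*)\|^2\,P_X(dx^*).
\]

\subsection{Error of independent sampling}

Given Theorem \ref{thm:coal}, the upper bounds follow from standard arguments for the mean of a bounded random vector. The shrinkage factor in $(iii)$ is that of Hodges and Lehmann \cite{HodgesLehmann}.

\begin{theorem}\label{thm:upper}
For every model $f$, every law $P_X$ and every $x^*\in\R^n$, the following hold.
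\begin{itemize}
\item[$(i)$] $\E\|\hat g(x^*)-g(x^*)\|^2\le C(\cP)/K$, and hence $\MISE\le C(\cP)/K$.
\item[$(ii)$] For $\delta\in(0,1)$, with probability at least $1-\delta$, $\ \|\hat g(x^*)-g(x^*)\|\le\sqrt{C(\cP)/K}\,\big(1+\sqrt{2\log(1/\delta)}\big)$.
\item[$(iii)$] With $\lambda=\sqrt K/(1+\sqrt K)$, we have $\E\|\lambda\hat g(x^*)-g(x^*)\|^2\le C(\cP)/(1+\sqrt K)^2$.
\end{itemize}
The same bounds hold for the quotient Shapley value, with $C_m$ in place of $C(\cP)$.
\end{theorem}

\begin{proof}
Write $C=C(\cP)$ and omit $x^*$. The vectors $\Phi(x^*,X^{(k)})$ are independent, with mean $g$ and squared norm at most $C$. Hence $\E\|\hat g-g\|^2\le(C-\|g\|^2)/K$, which proves $(i)$.

Changing one sample changes $\|\hat g-g\|$ by at most $2\sqrt C/K$. By the bounded differences inequality \cite{McDiarmid}, this norm exceeds its mean by $t$ with probability at most $\exp(-Kt^2/(2C))$. Together with $(i)$, this proves $(ii)$.

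Since $\lambda^2/K=(1-\lambda)^2=(1+\sqrt K)^{-2}$, we have
\[
\E\|\lambda\hat g-g\|^2\le\frac{\lambda^2}K\big(C-\|g\|^2\big)+(1-\lambda)^2\|g\|^2=\frac{C}{(1+\sqrt K)^2}.
\]
Only linearity and the bound on $\|\Phi\|$ were used, so the proof also covers the quotient value.
\end{proof}

\begin{remark}\rm
Algorithms 1 and 3 of \cite{source} draw one coalition for each predictor and each background point. Suppose that $L$ independent coalitions are drawn instead. Marginal contributions lie in $[-1,1]$, so conditioning on the background bounds the total mean squared error of the Shapley or Owen estimate by $(C(\cP)+n/L)/K$. For the Shapley value, additional predictors thus call for more coalitions, while the background dataset can keep its size.
\end{remark}

\subsection{Optimality of independent sampling}

One might hope to do better by choosing the background carefully. By a \emph{weighted background of size $K$} we mean points $x^{(1)},\dots,x^{(K)}$ in the support of $P_X$, together with real weights $\lambda_1,\dots,\lambda_K$ that add up to $1$. It may depend on $f$ and $P_X$ in any way, but the same background serves all observations $x^*$. The construction below combines the extremal games of Section \ref{sec:bounds} with Paley's matrix of quadratic residues \cite{Paley}.

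\begin{theorem}\label{thm:lower}
Let $D\equiv3\pmod4$ be a prime. There is a model $f$ with the following properties.
\begin{itemize}
\item[$(i)$] There is a finitely supported law $P_X$, under which the groups $X_{S_1},\dots,X_{S_m}$ are independent, such that every weighted background of size $K$ satisfies
\[
\int\Big\|\sum_{k=1}^K\lambda_k\Phi(x^*,x^{(k)})-g(x^*)\Big\|^2P_X(dx^*)\ge\kappa(\cP)\Big(\frac1K-\frac1D\Big).
\]
\item[$(ii)$] At $x^*=0$, every estimator $\tilde g$ based on $f$ and $X^{(1)},\dots,X^{(K)}$ satisfies
\[
\sup_{P_X}\E\|\tilde g-g(x^*)\|^2\ge\frac{\kappa(\cP)}{(1+\sqrt K)^2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $\kappa(\cP)>0$. If $s_j\ge2$, let $a^j$ be a unit zero-sum vector indexed by $S_j$ that attains \eqref{eq:kappa}. If $s_j=1$, let $a^j=0$. With $\sgn0=0$, put
\[
w_j(T)=\tfrac12+\tfrac12\sgn a^j(T),\qquad b^j=\varphi[S_j,w_j].
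\]
The entries of $b^j$ add up to zero, because $w_j(\varnothing)=w_j(S_j)$. The game $w_j$ differs from $v_{a^j}$ only where $a^j(T)=0$, so the proof of Lemma \ref{lem:dual} gives $\langle a^j,b^j\rangle=\sqrt{\kappa_{s_j}}$. By the definition of $\kappa_{s_j}$, it follows that $\|b^j\|^2=\kappa_{s_j}$.

Let $F=\{0,\dots,D-1\}$, and let $\epsilon$ be the Legendre symbol modulo $D$, with $\epsilon(0)=0$. It is an odd function since $D\equiv3\pmod 4$, and it satisfies the standard identities
\begin{equation}\label{eq:paley}
\sum_{t\in F}\epsilon(t)=0,\qquad\sum_{y\in F}\epsilon(y-t)\,\epsilon(y-t')=\begin{cases}D-1,&t=t',\\-1,&t\ne t',\end{cases}\qquad t,t'\in F.
\end{equation}
Suppose that $z\in F^n$ is constant on every group except one group $S_j$, on which it takes exactly two values $t$ and $t'$. Set
\[
f(z)=\tfrac12+\tfrac12\,\epsilon(t-t')\,\sgn a^j\big(\{i\in S_j:z_i=t\}\big).
\]
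Exchanging $t$ and $t'$ changes the sign of both factors, so $f(z)$ is well defined. At all other points set $f=1/2$.

Let $x^*,x\in F^n$ be constant on each group $S_j$, with values $y_j^*$ and $y_j$. For all $A\subseteq M\setminus\{j\}$ and $T\subseteq S_j$, the game $S\mapsto f(x_S^*,x_{-S})$ takes the value $\frac12+\frac12\epsilon(y^*_j-y_j)\sgn a^j(T)$ at $Q_A\cup T$. In particular its quotient game is constant, and \eqref{eq:block} gives
\begin{equation}\label{eq:Phi}
\Phi_{S_j}(x^*,x)=\epsilon(y_j^*-y_j)\,b^j .
\end{equation}

For $(i)$, let $P_X$ be uniform on the points of $F^n$ that are constant on each group. Then $g(x^*)=0$ on the support, by \eqref{eq:paley} and \eqref{eq:Phi}. Fix $j$, and let $\mu_t$ be the total weight of the background points that equal $t$ on $S_j$. At most $K$ of the $\mu_t$ are nonzero and their sum is $1$, so $\sum_t\mu_t^2\ge1/K$. By \eqref{eq:paley}, group $j$ contributes
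\[
\frac{\kappa_{s_j}}D\sum_{y\in F}\Big(\sum_{t\in F}\epsilon(y-t)\mu_t\Big)^2=\kappa_{s_j}\Big(\sum_t\mu_t^2-\frac1D\Big)\ge\kappa_{s_j}\Big(\frac1K-\frac1D\Big)
\]
to the integral. Summing over $j$ proves $(i)$.

For $(ii)$, let $b\in\R^n$ have blocks $b^j$, so that $\|b\|^2=\kappa(\cP)$. Let $P_X$ give mass $\theta$ to $(D-1)\one$ and mass $1-\theta$ to $\one$. By \eqref{eq:Phi}, $g(0)=(2\theta-1)b$. The estimator $\tilde\theta=\frac12(1+\langle\tilde g,b\rangle/\|b\|^2)$ satisfies $\|\tilde g-g(0)\|^2\ge4\kappa(\cP)(\tilde\theta-\theta)^2$. By \cite{HodgesLehmann}, every estimator of $\theta\in[0,1]$ from $K$ Bernoulli trials has maximal mean squared error at least $1/(4(1+\sqrt K)^2)$. This proves $(ii)$.
\end{proof}

\begin{corollary}\label{cor:exact}
Fix $m,K\ge1$, and let $\cP$ range over all partitions with $m$ groups, of any number of predictors. For the Owen and two-step Shapley values,
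\[
\sup_{\cP,\,f,\,P_X}\MISE=\frac{m\pi}{2K},\qquad\qquad\sup_{\cP,\,f,\,x^*}\ \inf_{\tilde g}\ \sup_{P_X}\E\|\tilde g-g(x^*)\|^2=\frac{m\pi}{2(1+\sqrt K)^2}.
\]
The first supremum is unchanged if the independent sample is replaced by the best weighted background of size $K$. For the Shapley value the same statements hold with $m=1$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorems \ref{thm:coal} and \ref{thm:upper}. Almost every realization of the sample, with equal weights, is a weighted background. The infimum of the error over weighted backgrounds is therefore at most $\MISE$. The lower bounds now follow from Theorem \ref{thm:lower}, on letting $D\to\infty$ and $\min_js_j\to\infty$.
\end{proof}

\section{Examples}\label{sec:examples}

\noindent\textbf{Example 1: Five players can exceed the bound for monotone games.}\\
Take $a=(2,2,2,-3,-3)$. A player of weight $-3$ changes $v_a$ exactly when the preceding weights are $\{2\}$, $\{2,2,-3\}$ or $\{2,2,2,-3\}$. These events have probabilities $\frac3{20}$, $\frac3{20}$ and $\frac15$. By symmetry and efficiency, $\varphi[N,v_a]=(\frac13,\frac13,\frac13,-\frac12,-\frac12)$. Raising the value at $N$ from $0$ to $1$ adds $\frac15$ to every entry and gives $\|\varphi\|^2=\frac56+\frac15=\frac{31}{30}>1$.

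\medskip
\noindent\textbf{Example 2: Two opposing camps approach $\pi/2$.}\\
Split $n=2k$ players into two equal camps. Let $v(S)=1$ if $S$ has more members from the first camp than from the second, and $v(S)=0$ otherwise. This is the game $v_{e_k}$. By symmetry, efficiency and Lemma \ref{lem:dual}, its Shapley values are $\pm r_k/(2k)$. Thus $\|\varphi\|^2=r_k^2/(2k)$, which is about $1.34$ for $n=100$ and tends to $\pi/2$.

\medskip
\noindent\textbf{Example 3: Owen values that do not shrink.}\\
Group $n=2m$ players into pairs. If $S$ splits exactly one pair, let $v(S)=1$ when $S$ contains the first member of that pair. In all other cases let $v(S)=0$. By \eqref{eq:block}, the Owen and two-step Shapley values are $\pm\frac12$ for every player, however large $n$ is. The Shapley values of the same game have mean square below $\pi/(2n)$.

\medskip
\noindent\textit{Conclusion.} For the marginal Shapley vector of a probability-valued model, $K\ge\pi/(2\varepsilon^2)$ background points guarantee $\MISE\le\varepsilon^2$ for any number of predictors, and no smaller number does. For coalitional values with $m$ groups, the corresponding threshold is $m$ times larger. These are worst-case statements. The models in Theorem \ref{thm:lower} are artificial, and smooth models may allow smaller or better chosen backgrounds. We have determined the order of $\pi/2-C_n$, but not its leading coefficient.

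\appendix
\section*{Appendix}
\section{The gap in the upper bound}\label{app:gap}

We prove the right-hand inequality in \eqref{eq:twosided}. Theorem \ref{thm:lattice}$(i)$ allows us to add a large Gaussian component, after which a Fourier expansion suffices. Let $Z$ be a standard normal variable independent of $\cS_p$. For $\tau>0$ and $a\in H_n$ put
\[
R_\tau(a)=\int_0^1\frac{\E\big[(a(\cS_p)+\sqrt{\tau u}\,Z)^+\big]}{u}\,dp .
\]

\begin{lemma}\label{lem:gauss}
For every nonzero $a\in H_n$ and every $\tau>0$, we have $R(a)/\|a\|\le R_\tau(a)/\sqrt{\|a\|^2+\tau}$.
\end{lemma}

\begin{proof}
Since $\E|a(\cS_p)-a'(\cS_p)|\le\sqrt u\,\|a-a'\|$, both $R$ and $R_\tau$ are Lipschitz on $H_n$. We may therefore assume that $a$ is rational. Let $L\to\infty$ through multiples of a common denominator, and put $k=L^2\|a\|^2/2$ and $q=\lfloor\tau L^2/2\rfloor$. By Theorem \ref{thm:lattice}$(i)$,
\begin{equation}\label{eq:prelimit}
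\frac{LR(a)+1}{r_k+1}\le\frac{R(La,e_q)+1}{r_{k+q}+1}.
\end{equation}
In \eqref{eq:dual}, the block $e_q$ contributes a sum of $q$ independent, identically distributed centered variables of variance $2u$. After division by $L$, this sum converges in law to $\sqrt{\tau u}\,Z$ and has second moment at most $\tau u$. So the integrand of $R(La,e_q)/L$ converges to that of $R_\tau(a)$, and it is bounded by $\sqrt{(\|a\|^2+\tau)/u}$. By dominated convergence, $R(La,e_q)/L\to R_\tau(a)$. Passing to the limit in \eqref{eq:prelimit}, with $r_k\sim\sqrt{\pi k}$, proves the lemma.
\end{proof}

\begin{lemma}\label{lem:deficit}
If $a\in H_n$, $\|a\|=1$ and $\tau>0$, then
\begin{equation}\label{eq:deficit}
\sqrt{\frac{\pi(1+\tau)}2}-R_\tau(a)\ge\Big(\frac1{24\pi(1+\tau)}-\frac{256}{3\pi\tau^2}-\frac{\sqrt{\pi/2}}{8\tau^{3/2}}\Big)\|a\|_3^3 .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that no entry vanishes. Let $\zeta$ equal $1-p$ with probability $p$ and $-p$ otherwise, so that $\E\zeta=0$, $\E|\zeta|=2u$ and $\E|\zeta|^3\le\E\zeta^2=u$. Put $x_j=a_jt$ and $z_j=\E e^{\mathrm ix_j\zeta}$. Since $a(N)=0$, the characteristic function of $a(\cS_p)$ is $\chi=\prod_jz_j$. Apply \eqref{eq:fourier} to $\sqrt{(1+\tau)u}\,Z$ and to $a(\cS_p)+\sqrt{\tau u}\,Z$. The left side of \eqref{eq:deficit} then equals
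\begin{equation}\label{eq:functional}
I\big[\re\chi-e^{-ut^2/2}\big],\qquad\text{where}\qquad I[\Psi]=\frac1\pi\int_0^1\!\int_0^\infty\frac{e^{-\tau ut^2/2}}{u\,t^2}\,\Psi(p,t)\,dt\,dp .
\end{equation}

\emph{Step 1: a pointwise bound.} Let $P_l=z_1\cdots z_l$. Since $|z_j|\le1$, induction gives $|\im P_l|\le\sum_{j\le l}|\im z_j|$. A second induction, based on $\re P_l=\re z_l\re P_{l-1}-\im z_l\im P_{l-1}$, gives
\[
\Big|\re\chi-\prod_j\re z_j\Big|\le\frac12\Big(\sum_j|\im z_j|\Big)^2 .
\]
We have $|\im z_j|\le\min(2u|x_j|,\,u|x_j|^3/6)\le2u|x_j|\min(1,x_j^2)$. By the Cauchy--Schwarz inequality, the right side above is at most
\[
\Psi_1:=2u^2t^2\sum_j\min(1,x_j^4).
\]
Next let $h(y)=\cos y-1+y^2/2\ge0$ and $h_j=\E h(x_j\zeta)$. Then $d_j:=1-\re z_j=ux_j^2/2-h_j$ lies in $[0,ux_j^2/2]$. All the numbers $1-d_j$ and $e^{-d_j}$ lie in $[-1,1]$, so
\[
\Big|\prod_j\re z_j-\prod_je^{-d_j}\Big|\le\sum_j\frac{d_j^2}2\le\Psi_2:=\frac{u^2t^4}8\sum_ja_j^4 .
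\]
Also $\prod_je^{-d_j}\ge e^{-ut^2/2}(1+\sum_jh_j)$. Altogether,
\begin{equation}\label{eq:pointwise}
\re\chi-e^{-ut^2/2}\ge\Psi_0-\Psi_1-\Psi_2,\qquad\Psi_0:=e^{-ut^2/2}\sum_jh_j .
\end{equation}

\emph{Step 2: the main term.} For $|y|\ge3$ we have $h(y)\ge y^2/2-2\ge y^2/4$. If $|x_j|\ge6$ and $p\le1/2$, it follows that $h_j\ge p\,h((1-p)x_j)\ge ux_j^2/8$. By symmetry the bound $h_j\ge ux_j^2/8$ also holds for $p\ge1/2$. For $\lambda\ge2$ we have $\int_0^1e^{-\lambda u}dp\ge2\int_0^{1/2}e^{-\lambda p}dp\ge1/\lambda$. Using this with $\lambda=(1+\tau)t^2/2$ and $t\ge6$, we get
\[
I[\Psi_0]\ge\sum_j\frac{a_j^2}{8\pi}\int_{6/|a_j|}^\infty\frac{2\,dt}{(1+\tau)t^2}=\frac{\|a\|_3^3}{24\pi(1+\tau)} .
\]

\emph{Step 3: the error terms.} For $\lambda>0$ we have $\int_0^1ue^{-\lambda u}dp\le2\int_0^\infty pe^{-\lambda p/2}dp=8/\lambda^2$. With $\lambda=\tau t^2/2$ this gives
\[
I[\Psi_1]\le\frac{64}{\pi\tau^2}\sum_j\int_0^\infty\frac{\min(1,a_j^4t^4)}{t^4}\,dt=\frac{256}{3\pi\tau^2}\|a\|_3^3 .
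\]
Finally, $\int_0^\infty t^2e^{-\tau ut^2/2}dt=\sqrt{\pi/2}\,(\tau u)^{-3/2}$, and therefore
\[
I[\Psi_2]=\frac{\sqrt{\pi/2}}{8\tau^{3/2}}\sum_ja_j^4\le\frac{\sqrt{\pi/2}}{8\tau^{3/2}}\|a\|_3^3 .
\]
Combining these three estimates with \eqref{eq:functional} and \eqref{eq:pointwise} proves \eqref{eq:deficit}.
\end{proof}

For $\tau=10^4$, the bracket in \eqref{eq:deficit} exceeds $8\cdot10^{-7}$, and $\sqrt{1+\tau}<101$. Lemmas \ref{lem:gauss} and \ref{lem:deficit} then give $R(a)\le\sqrt{\pi/2}-c_0\|a\|_3^3$ with $c_0=10^{-9}$. We have not tried to optimize this constant.

\end{document}
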